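# BOUNDED-ORDER DEPENDENCE AND BAYESIAN UPDATING METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Johnson [1] considered three or more exhaustive, exclusive hypotheses, with items of evidence that are independent given each hypothesis and given each negation. He proved that no hypothesis can then be updated by two items. We show that allowing dependence of any fixed order does not remove the obstruction. Suppose the items take finitely many values and each of these conditional distributions is a strictly positive product of factors involving at most $k$ items apiece. Then the posterior probability of any one hypothesis is determined by $O(k^{13})$ adaptively chosen items, whatever the numbers of items and hypotheses. For yes-or-no items, the largest number on which a posterior can depend is $2^k$, up to a factor polynomial in $k$.

These results follow from a general theorem: a linear relation among a fixed number of positive models of order $k$ reduces, after a number of observations polynomial in $k$, to cancellations between proportional terms. The theorem also shows that a mixture of a given number of such models is identifiable, on arbitrary unknown graphs, whenever each two components differ in sufficiently many disjoint interactions of order $k$. All the results concern exact equalities. The proof uses heights of algebraic numbers.

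## BACKGROUND

The method of Duda, Hart, and Nilsson [2] keeps two models of the evidence $x$ for a hypothesis $H$ and updates by their ratio:

$$\frac{P(H\mid x)}{P(\overline H\mid x)}=\frac{P(H)}{P(\overline H)}\cdot\frac{P(x\mid H)}{P(x\mid \overline H)}. \qquad (1)$$

When the items of evidence are independent in both models, each item contributes its own factor. Pednault, Zucker, and Muresan [3] argued that imposing this on three or more exhaustive, exclusive hypotheses makes all evidence irrelevant. Glymour [4] found a counterexample, and Johnson [1] supplied the correct statement: each hypothesis responds to one item at most. His theorem became part of the case against modular rule-based inference [5].

The natural response is to blame independence. One could keep (1) and use Markov trees, Ising models, or Bayesian networks for the two sides, so that the factors become rules with several items in their premises. Johnson's argument rests on a covariance identity for independent items and says nothing about such models. The examples in the next section show that his conclusion does fail for them.

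We show that little is gained. With positive factors involving at most $k$ items, each hypothesis stops responding to evidence after $O(k^{13})$ suitably chosen questions (Theorem 2). A bound that also depends on the number of hypotheses holds if we assume only that the posterior odds factor in this way for every combination of evidence (Theorem 3).

The underlying question is when a sum of factored models can equal another such sum. For independent items it is answered by uniqueness theorems for tensor decompositions and latent class models; see Kruskal [6], Allman, Matias, and Rhodes [7], and Gordon and Schulman [8]. Anandkumar *et al.* [9] and Gordon *et al.* [10] treat mixtures of graphical models by conditioning on separating sets to restore independence, which requires sparsity assumptions on the graphs. Miao, Chen, and Dobra [11] give identifiability conditions for particular Ising mixtures and note that the methods for independent items do not apply directly. In a dense model, no conditioning need make even two items independent. Our Theorem 1 covers all graphs and all orders, with no genericity assumption, and Theorem 4 gives its consequence for mixtures.

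Several ingredients come from the theory of Boolean functions. The use of Markov's inequality and the count of relevant variables follow Nisan and Szegedy [12]. The construction of a decision tree by lowering degrees is due to Nisan and Smolensky (see [13]). The device of working at a point where a polynomial is largest comes from Kothari, Kovacs-Deak, Wang, and Yang [14], and our Lemma 2 is essentially their argument. We apply that device to arithmetic height and combine it with a theorem of Evertse, Schlickewei, and Schmidt [15].

We now fix terminology and assumptions. There are $m$ items, the $j$th taking values in a finite set $A_j$, and $\Omega=A_1\times\cdots\times A_m$. A *cell* is a subset of $\Omega$ obtained by fixing some items, and a *line* is a cell with exactly one free item. A *decision tree* asks for the values of items, choosing each question in light of the earlier answers. Its leaves are cells that partition $\Omega$, and its *depth* is the largest number of questions on a branch.

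A function on $\Omega$, possibly vector-valued, has *degree* at most $k$ if it is a sum of functions each involving at most $k$ items. A positive function has *order* at most $k$ if its logarithm has degree at most $k$. Throughout, $k\ge1$. Independence is order 1, and Ising models have order at most 2. A positive Bayesian network with at most $k-1$ parents per node has order at most $k$.

Our assumptions on the hypotheses $H_1,\ldots,H_n$ are

$$n\ge3,\quad P(H_i)>0,\quad\text{and exactly one } H_i \text{ is true}, \qquad (2)$$

$$P(x\mid H_i)\text{ is positive on }\Omega\text{ and of order at most }k, \qquad (3)$$

$$P(x\mid \overline H_i)\text{ is positive on }\Omega\text{ and of order at most }k, \qquad (4)$$

for every $i$. The $2n$ models may all have different graphs.

## COUNTEREXAMPLES

Multiple updating is already possible at order 2. Let $E_1,E_2,E_3$ be propositions whose eight combinations are equally likely. Let the posteriors depend only on which of the four cases below occurs.

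| $H_i$: | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|
| $P(H_i\mid \overline E_1\overline E_2)$: | 1/6 | 1/3 | 1/2 |
| $P(H_i\mid \overline E_1E_2)$: | 1/3 | 1/2 | 1/6 |
| $P(H_i\mid E_1\overline E_3)$: | 1/2 | 1/6 | 1/3 |
| $P(H_i\mid E_1E_3)$: | 1/6 | 1/3 | 1/2 |

All six distributions in (3) and (4) are constant on each case, and the indicator of a case involves two items. Thus (2)–(4) hold with $k=2$, although every posterior depends on all three items.

More generally, take a complete binary decision tree of depth $k$ with a different item at each internal node. Make the evidence uniform. Assign positive posteriors to the leaves so that each hypothesis receives $2^k$ distinct values. Then (2)–(4) hold, each posterior depends on $2^k-1$ items, and $k$ questions are needed to determine it. If items may take many values, a tree of depth 2 can already involve arbitrarily many items. A general theorem must therefore bound the number of adaptive questions.

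Johnson's theorem permits zero probabilities, but its extension cannot. Suppose at most one of $E_1,\ldots,E_m$ can be true, so that the possible evidence vectors are $0$ and the unit vectors $e_j$. Every distribution $R$ with this support has a pairwise factorization,

$$R(x)=R(0)\prod_j\left(\frac{R(e_j)}{R(0)}\right)^{x_j}\prod_{j<j'}(1-x_jx_{j'}).$$

Use the first row of the table as the posterior at $0$, and the second row at every $e_j$. When the evidence is $0$, all $m$ items must be examined.

Finally, for binary items put $g(x)=2^{x_2+\cdots+x_m}$. Then

$$g^{x_1}+g^{1-x_1}=1+g. \qquad (5)$$

After normalization, this equates two different mixtures of Ising models. No two terms are proportional. Once $x_1$ is known, however, the terms cancel in pairs. We show next that every linear relation behaves in this way.

## LINEAR RELATIONS AMONG MODELS OF BOUNDED ORDER

*Theorem 1.* For each $r\ge2$ there is a constant $C_r$, nondecreasing in $r$, with the following property. If $u_1,\ldots,u_r$ are positive functions of order at most $k$ on $\Omega$, there is a decision tree of depth at most

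$$D(r,k)=C_r\,k^{4r-4}$$

such that, on each leaf, any of the restricted functions that are pairwise nonproportional are linearly independent.

In particular, suppose $\sum_i c_iu_i=0$ with real coefficients. On any leaf, group the $u_i$ into classes of proportional functions. Then the terms $c_iu_i$ in each class sum to zero on that leaf.

The proof needs four lemmas. The first two concern functions of low degree.

*Lemma 1.* Let $\Phi:\Omega\to\mathbb R^d$ have degree at most $k$, and suppose $\|\Phi\|\le T$ everywhere, where $\|\cdot\|$ is the $\ell^1$ norm. Fix $x\in\Omega$ and disjoint sets of items $B_1,\ldots,B_b$.

(a) If $z^t$ agrees with $x$ outside $B_t$ for each $t$, then

$$\Big\|\sum_t\big(\Phi(z^t)-\Phi(x)\big)\Big\|\le2k^2T.$$

(b) For some $t$, every $z$ that agrees with $x$ outside $B_t$ satisfies

$$\|\Phi(z)-\Phi(x)\|\le 7k^2T/\sqrt b .$$

*Proof.* Write $w_t=\Phi(z^t)-\Phi(x)$. Starting from $x$, replace the values in $B_t$ by those of $z^t$ with probability $\tau$, independently for each $t$. Let $\phi(\tau)$ be the expected value of $\Phi$ at the resulting point.

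A term involving at most $k$ items is affected by at most $k$ replacements, so $\phi$ is a polynomial of degree at most $k$. Also $\|\phi\|\le T$ on $[0,1]$, and $\phi'(0)=\sum_t w_t$. Markov's inequality says that a real polynomial of degree at most $k$, bounded in absolute value by $T$ on $[0,1]$, has derivative bounded by $2k^2T$ there. Applying it to each linear functional of norm 1 gives (a).

For (b), choose each $z^t$ to maximize $\|w_t\|$. For any signs $\sigma_t$, applying (a) separately to the positive and negative terms gives $\|\sum_t\sigma_tw_t\|\le4k^2T$. For independent random signs and real numbers $\alpha_t$, the Khintchine and Cauchy–Schwarz inequalities give

$$\mathbb E\Big|\sum_t\sigma_t\alpha_t\Big|\ge\Big(\tfrac13\sum_t\alpha_t^2\Big)^{1/2}\ge\frac1{\sqrt{3b}}\sum_t|\alpha_t|.$$

Summing over the $d$ coordinates yields $\sum_t\|w_t\|\le4\sqrt{3b}\,k^2T$. The smallest $\|w_t\|$ therefore satisfies (b). ∎

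*Lemma 2.* Let $g_1,\ldots,g_Q$ be real functions of degree at most $k$ on $\Omega$, each nonconstant on every line. If their product vanishes identically, then $m\le2Q^2k^2$.

*Proof.* Choose $s\ge0$ so that $F=g_1\cdots g_s$ is not identically zero but $Fg_{s+1}$ is. Let $x$ maximize $|F|$. On each of the $m$ lines through $x$ there is a point where $g_{s+1}\ne0$, and $F$ vanishes at that point. Since $F$ has degree at most $Qk$, Lemma 1(a) gives $m|F(x)|\le2(Qk)^2|F(x)|$. ∎

We next recall heights. In a number field $K$, let $\nu$ run over the places, and let $|\cdot|_\nu$ extend the usual real or $p$-adic absolute value. Put

$$\|\alpha\|_\nu=|\alpha|_\nu^{\,d_\nu},\qquad d_\nu=[K_\nu:\mathbb Q_\nu]/[K:\mathbb Q].$$

The $d_\nu$ of the archimedean places sum to 1. For $\alpha\neq0$, only finitely many $\|\alpha\|_\nu$ differ from 1, and the product formula says $\sum_\nu\log\|\alpha\|_\nu=0$. The *height* of $\alpha$, which does not depend on $K$, is

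$$h(\alpha)=\sum_\nu\max(0,\log\|\alpha\|_\nu)=\tfrac12\sum_\nu\big|\log\|\alpha\|_\nu\big|.$$

For a vector $y$ with nonzero entries, define

$$h(y)=\sum_ih(y_i),\qquad \Lambda(y)=\big(\tfrac12\log\|y_i\|_\nu\big)_{i,\nu}.$$

With division taken entry by entry, we have

$$h(y)=\|\Lambda(y)\|,\qquad h(y/y')=\|\Lambda(y)-\Lambda(y')\|. \qquad (6)$$

Height is thus an $\ell^1$ norm, so Lemma 1 applies to it.

We use the following published result.

*Theorem (Evertse, Schlickewei, and Schmidt).* Let $N\ge2$, and put

$$\delta_N=N^{-1}\exp\big(-(4N)^{3N}\big),\qquad G_N=\big\lceil\exp\big(2(5N)^{3N}\big)\big\rceil.$$

For any nonzero algebraic numbers $\lambda_1,\ldots,\lambda_N$, the vectors $\xi\in(\overline{\mathbb Q}^{\,*})^N$ with $\sum_i\lambda_i\xi_i=1$ and $h(\xi)\le\delta_N$ lie in a union of at most $G_N$ proper linear subspaces of $\overline{\mathbb Q}^{\,N}$.

This is a special case of [15, Theorem 2.1], applied to the group generated by $(\lambda_1,\ldots,\lambda_N)$, whose rank is at most 1. The vector height used there is no larger than ours.

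*Lemma 3.* For each $r\ge2$ there are $\varepsilon_r>0$ and a positive integer $Q_r$ with the following property. Given algebraic numbers $\beta_1,\ldots,\beta_r$, not all zero, there is a list of at most $Q_r$ equations of the form $a_i/a_l=\gamma$, with $i\ne l$, such that every $a\in(\overline{\mathbb Q}^{\,*})^r$ with

$$\sum_i\beta_ia_i=0,\qquad h(a)\le\varepsilon_r$$

satisfies an equation on the list.

*Proof.* For $r=2$ take $\varepsilon_2=Q_2=1$. For $r\ge3$ put $N=r-1$, $\varepsilon_r=\min(\varepsilon_N,\delta_N/N)$, and $Q_r=G_NQ_N$. If some $\beta_i$ is zero, the case of $N$ terms applies.

Otherwise put $\lambda_i=-\beta_i/\beta_r$ and $\xi_i=a_i/a_r$ for $i\le N$. Then $\sum_i\lambda_i\xi_i=1$ and $h(\xi)\le Nh(a)\le\delta_N$. By the quoted theorem, $(a_1,\ldots,a_N)$ satisfies one of at most $G_N$ fixed nontrivial homogeneous linear equations. Its height is at most $\varepsilon_N$, so the case of $N$ terms applies to each equation. ∎

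The next lemma is the main step. We look near the point where a supposed relation has the largest height. Lemma 1 shows that the relation varies little there, and Cramer's rule then shows that the largest height is bounded. The latter step is a standard gap argument from Diophantine approximation.

*Lemma 4.* For each $r\ge2$ there is a positive integer $K_r$, nondecreasing in $r$, with the following property. Let $u_1,\ldots,u_r$ be positive and of order at most $k$, and suppose each ratio $u_i/u_l$ with $i\ne l$ is nonconstant on every line. If

$$m\ge M(r,k)=K_r\,k^{4r-6},$$

then $u_1,\ldots,u_r$ are linearly independent.

*Proof.* For $r=2$ take $K_2=1$. Let $r\ge3$, put $N=r-1$, and assume the lemma for $N$ functions. Define

$$\eta=\min\Big(\frac1{2N^2},\ \frac{\varepsilon_r}{2N\log N!}\Big),\qquad K_r=\lceil49/\eta^2\rceil\max(K_N,\,3Q_r^2).$$

Suppose $\sum_ic_iu_i=0$ nontrivially. By the induction hypothesis, no $c_i$ is zero.

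*Reduction to algebraic numbers.* Write each $u_i$ as a product of positive factors involving at most $k$ items. Regard the finitely many values of these factors, and the $c_i$, as unknowns. Positivity, the conditions $c_i\neq0$, the relation at every point, and nonconstancy on every line form a finite Boolean combination of polynomial equations and inequalities over $\mathbb Q$. By Tarski's transfer principle, a system of this kind with a real solution has a real algebraic solution. We may therefore assume that all these numbers lie in a number field $K\subset\mathbb R$.

For $i\le N$ put

$$y_i(x)=-\frac{c_iu_i(x)}{c_ru_r(x)},\qquad\text{so that}\qquad \sum_{i=1}^N y_i(x)=1. \qquad (7)$$

The function $\Phi(x)=\Lambda(y(x))$ has only finitely many nonzero coordinates. It has degree at most $k$, because each $\log\|\cdot\|_\nu$ turns a product of factors into a sum.

*A cell on which the height varies little.* Let $x^*$ maximize $h(y(x))$, and call the maximum $T$. Put $b=\lceil49/\eta^2\rceil k^4$. Since $m\ge M(r,k)$ and $4N-6\ge2$, there are $b$ disjoint sets of items, each of size at least

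$$\max\big(M(N,k),\ 3Q_r^2k^2\big). \qquad (8)$$

By Lemma 1(b) and (6), one of these sets, $B$, has the following property. On the cell $\Omega'$ of points agreeing with $x^*$ outside $B$,

$$h\big(y(z)/y(x^*)\big)\le\eta T\qquad(z\in\Omega'). \qquad (9)$$

*A bound on $T$.* By (8) and the induction hypothesis, $u_1,\ldots,u_N$ are linearly independent on $\Omega'$. Hence so are $y_1,\ldots,y_N$. There are therefore points $z^1,\ldots,z^N\in\Omega'$ for which the matrix

$$W_{tl}=y_l(z^t)/y_l(x^*)$$

is invertible. By (7), $Wy(x^*)$ is the vector of ones. Thus $y_i(x^*)=\det W^{(i)}/\det W$, where $W^{(i)}$ is $W$ with its $i$th column replaced by ones.

At a nonarchimedean place, both $\|\det W\|_\nu$ and $\|\det W^{(i)}\|_\nu$ are at most $\prod_{t,l}\max(1,\|W_{tl}\|_\nu)$. At an archimedean place the same bound holds with an extra factor $(N!)^{d_\nu}$. The product formula and (9) now give

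$$\begin{aligned}h(y_i(x^*))&=\sum_\nu\log\max\big(\|\det W^{(i)}\|_\nu,\|\det W\|_\nu\big)\\&\le\log N!+\sum_{t,l}h(W_{tl})\ \le\ \log N!+N\eta T.\end{aligned}$$

Summing over $i$ gives $T\le N\log N!+N^2\eta T$. By the choice of $\eta$, it follows that $T\le2N\log N!$, and hence $\eta T\le\varepsilon_r$.

*The contradiction.* For $z\in\Omega'$ put $a_i(z)=y_i(z)/y_i(x^*)$ for $i\le N$, and put $a_r(z)=1$. By (9), the vector $a(z)$ has height at most $\varepsilon_r$. It satisfies

$$\sum_{i\le N}y_i(x^*)\,a_i(z)-a_r(z)=0,$$

an equation whose coefficients do not depend on $z$. By Lemma 3, every $z\in\Omega'$ satisfies one of at most $Q_r$ equations $a_i(z)/a_l(z)=\gamma$.

Each ratio $a_i/a_l$ is a positive constant multiple of $u_i/u_l$, so we may discard any equation in which $\gamma$ is not a positive real number. For the remaining equations, the functions $\log(a_i/a_l)-\log\gamma$ have degree at most $k$ and are nonconstant on every line of $\Omega'$. Their product vanishes on $\Omega'$. Lemma 2 gives $|B|\le2Q_r^2k^2$, contrary to (8). ∎

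To pass from Lemma 4 to arbitrary models, we need a way of lowering degrees. Given a set $S$ of items and two values for each, form the *mixed difference* of $f$ by differencing successively in each item of $S$. If $f$ has degree at most $d$, its mixed differences over $d$ items do not depend on the other items. If they all vanish, so do all higher differences, and the inclusion–exclusion expansion about a fixed point shows that $f$ has degree less than $d$.

When $f$ has degree exactly $d\ge1$, call $S$ a *leading set* if $|S|=d$ and some mixed difference over $S$ is nonzero. For binary items, the leading sets are the monomials of highest degree. The preceding remarks show that leading sets exist and have two properties.

(L1) The function $f$ is nonconstant on every cell in which all items of some leading set are free.

(L2) If a set of items meets every leading set, then fixing those items at any values lowers the degree of $f$.

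*Proof of Theorem 1.* Put $q=\binom r2$ and $M=M(r,k)$. Suppose the tree has reached a certain cell. Consider those functions $f_{il}=\log(u_i/u_l)$, $i<l$, whose restrictions to the cell are nonconstant. If there are none, make the cell a leaf.

Otherwise choose pairwise disjoint blocks of free items, one after another. Each block is to be a union of leading sets, one for each nonconstant restriction, so it has at most $qk$ items. Continue until $M$ blocks have been chosen or no further block exists.

If $M$ blocks are found, make the cell a leaf. To check the conclusion there, fix the free items outside the blocks arbitrarily and regard each block as a single item. This does not increase any order. By (L1), every ratio that was nonconstant on the cell is now nonconstant on every line. Lemma 4 shows that any pairwise nonproportional subfamily is linearly independent on this smaller set, and hence on the cell.

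If the process stops earlier, the union of the chosen blocks meets every leading set of some nonconstant $f_{il}$. Ask for all items in that union, of which there are at most $Mqk$. By (L2), the degree of that $f_{il}$ drops whatever the answers are, and no other degree rises. Repeat the construction on each resulting cell.

The degrees of the $f_{il}$ initially sum to at most $qk$, so a branch has at most $qk$ rounds. The depth is therefore at most $q^2k^2M$, and we may take $C_r=q^2K_r$. ∎

## IMPOSSIBILITY OF SUSTAINED UPDATING

*Theorem 2.* There is an absolute constant $C$ such that, under assumptions (2)–(4), each $H_i$ has a decision tree of depth at most $Ck^{13}$ on whose leaves $P(H_i\mid x)$ is constant. If the items are binary, $P(H_i\mid x)$ depends on at most $Ck^{13}2^{k-1}$ of them.

Once a leaf is reached, then, no further item or combination of items updates $H_i$.

*Proof.* Write $u_l(x)=P(x,H_l)$ and $v_l(x)=P(x,\overline H_l)$. Fix $i$. The posterior log odds $f=\log(u_i/v_i)$ have degree at most $k$.

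Let $\Omega'$ be any cell on which $f$ is nonconstant. It contains a point $x$ with $P(H_i\mid x)\ne1/n$, and so there is an $l$ with $u_l(x)\ne u_i(x)$. Apply Theorem 1 on $\Omega'$ to the four-term relation

$$u_i+v_i-u_l-v_l=0,$$

and let $L$ be the leaf containing $x$. Each class of proportional terms sums to zero on $L$, so it contains terms of both signs. There are three possibilities: $u_i=u_l$ on $L$, or $u_i=v_l$ on $L$, or all four functions are proportional on $L$.

The first fails at $x$. The second fails because $n\ge3$ and positivity give

$$v_l=\sum_{l'\ne l}u_{l'}>u_i.$$

Hence the third holds, and $f$ is constant on $L$.

At most $D(4,k)$ items were fixed in passing from $\Omega'$ to $L$. By (L1), they meet every leading set of the restriction of $f$ to $\Omega'$. By (L2), asking for these items lowers the degree of that restriction whatever the answers are. Starting from $\Omega$, at most $k$ such rounds make $f$ constant. The total depth is at most $kD(4,k)=C_4k^{13}$, and we take $C=C_4$.

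Now let the items be binary. If $f$ depends on item $j$, its difference in that item is a nonzero multilinear polynomial of degree at most $k-1$. Such a polynomial is nonzero on at least a fraction $2^{1-k}$ of the cube: after the variables outside one monomial of highest degree are fixed, it is still nonzero somewhere. So flipping item $j$ changes $f$ at that fraction of points or more. At any one point, only items that the tree asks about can change $f$ when flipped. Averaging over the points bounds the number of relevant items by $Ck^{13}2^{k-1}$. ∎

The binary trees in the section of counterexamples show that the last bound is best possible up to its polynomial factor.

One might abandon the two models in (1) and simply assign positive weights to rules, each with at most $k$ items in its premise. The next theorem shows that the requirement that the outputs sum to 1 already imposes a limit.

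*Theorem 3.* Let $n\ge3$, and let $p_1,\ldots,p_n:\Omega\to(0,1)$ sum to 1 at every point. If each odds function $o_i=p_i/(1-p_i)$ has order at most $k$, then a single decision tree of depth at most $D(2^n-n,k)$ determines all the $p_i$.

*Proof.* For $I\subseteq\{1,\ldots,n\}$ put $o_I=\prod_{i\in I}o_i$, which has order at most $k$. Multiplying $\sum_io_i/(1+o_i)=1$ by $\prod_i(1+o_i)$ gives $\sum_I|I|\,o_I=\sum_Io_I$, or

$$\sum_{|I|\ge2}(|I|-1)\,o_I-1=0.$$

This relation has $2^n-n$ terms, and only the constant term is negative. On a leaf of the tree from Theorem 1, every class must contain that term. Thus every $o_I$ with $|I|\ge2$ is constant on the leaf. For distinct $i,l,l'$ we have

$$o_i^2=o_{\{i,l\}}\,o_{\{i,l'\}}/o_{\{l,l'\}},$$

so each $o_i$ is constant there as well. ∎

Some dependence on $n$ is necessary in Theorem 3. For even $n$, divide the hypotheses into $n/2$ pairs of fixed total probability, and let a separate item determine the division within each pair. All the odds have order 1, and determining them all takes $n/2$ questions.

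## UNIQUENESS OF HIDDEN HYPOTHESES

Suppose now that only the distribution of the evidence is known. We ask whether it determines the functions $u_i(x)=P(H_i)P(x\mid H_i)$, and with them the priors and the conditional models. Assumption (4) plays no part here.

*Theorem 4.* Let $r\ge2$, $s\le r$, and $D=D(2r,k)$. Suppose

$$u_1+\cdots+u_r=v_1+\cdots+v_s,$$

where all terms are positive and of order at most $k$.

(a) Suppose no ratio $u_i/u_{i'}$ with $i\ne i'$ can be made constant by fixing at most $D$ items. Then $s=r$, and there is a decision tree of depth at most $D$ on each leaf of which the $v_l$ are a permutation of the $u_i$.

(b) Suppose each $\log(u_i/u_{i'})$ with $i\ne i'$ has degree exactly $k$ and has more than $2D$ pairwise disjoint leading sets. Then $s=r$, and the $v_l$ are a permutation of the $u_i$ on all of $\Omega$.

*Proof.* Apply Theorem 1 to the $r+s$ functions. Under the hypothesis of (a), the $u_i$ belong to $r$ different classes on each leaf. Each of these classes must contain some $v_l$. Since $s\le r$, each contains exactly one, and that $v_l$ equals the corresponding $u_i$ on the leaf.

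By (L1), the hypothesis of (b) implies that of (a). Suppose $v_l=u_i$ on one leaf and $v_l=u_{i'}$ on another, with $i\ne i'$. The two leaves together fix at most $2D$ items, so some leading set $S$ of $\log(u_i/u_{i'})$ is free in both.

Since $|S|=k$, the mixed differences of $\log u_i$, $\log u_{i'}$, and $\log v_l$ over $S$ do not depend on the other items. The first leaf shows that those of $\log v_l$ equal those of $\log u_i$. The second shows that they equal those of $\log u_{i'}$. This contradicts the choice of $S$, so the permutation is the same on every leaf. ∎

For example, consider a mixture of $r$ Ising models. Suppose that the couplings of each two components differ on more than $2D(2r,2)$ disjoint pairs of sites. Then no other mixture of at most $r$ Ising models gives the same distribution. The threshold depends only on $r$. The graphs may be complete, and the nonzero differences may have any size. Equation (5) shows that under the weaker hypothesis of (a), the permutation can vary from leaf to leaf.

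## DISCUSSION

Johnson found that a model for each of several hypotheses and a model for each negation cannot all have independent items unless updating is severely limited. Theorem 2 shows that, for positive models, a limitation of this kind persists at every fixed order of dependence. With two hypotheses, even order 1 allows every one of arbitrarily many items to change the posterior. With three or more, a number of questions bounded in terms of the order alone exhausts what the evidence can say about a given hypothesis.

Evidence can accumulate freely if we retain (3) and compute $P(x\mid\overline H_i)$ by summing over the alternatives. In general that sum cannot be shortened. Suppose no two alternatives have likelihoods that become proportional after at most $D(2n-2,k)$ items are fixed. Then Theorem 4(a) shows that a mixture of positive models of order at most $k$ needs all $n-1$ components to represent the negation.

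Our results have two limitations. First, they concern exact identities, and we have given no bound on how well a model of low order can approximate a negation. Second, the constants obtained from [15] are far too large for numerical use, and we have not determined the best exponents. Any Boolean function of degree $k$ yields an instance of (2)–(4): make the evidence uniform and let the function select between the first two rows of our table. Since such functions can require decision trees of depth $k^{2-o(1)}$ [16], the best exponent in Theorem 2 lies between 2 and 13. We leave open whether the depth in Theorem 1 can be made polynomial in $r$ and $k$ together.
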